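# Controlling a Pairwise Independent Population is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In population control, one player broadcasts actions to $n$ copies of a finite system and wants to drive all of them to a target, for every $n$. Bertrand et al. [1] prove that this problem is EXPTIME-complete when an opponent moves the copies. When the copies move randomly and independently, the almost-sure problem is EXPTIME-hard by a result of Mascle, Shirmohammadi and Totzke [5]. It was later shown to be decidable [2] and EXPTIME-complete [4], so that bound cannot be raised in its own model.

We ask what happens between these two models. The moves made in one step are only required to be $k$-wise independent, and the controller must succeed for every such joint law. We prove that this problem is *undecidable* for every fixed $k\ge 2$. It remains undecidable if any $n-1$ of the $n$ copies are independent. Both results hold among systems that can be controlled under full independence. The threshold $k=2$ is exact: for $k=1$, which allows arbitrary correlations, the problem is EXPTIME-complete.

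## 1 Definitions

**Population Control.** Let $\mathcal M=(Q,\Sigma,\delta)$ be a finite Markov decision process (MDP) with rational probabilities, an initial state and a final state. A *configuration* is a vector $\vec q\in Q^n$, and its component $i\in\{0,\dots,n-1\}$ *marks* the state $\vec q(i)$. In the configurations $\mathbf{Start}$ and $\mathbf{End}$, all components mark the initial and the final state, respectively.

An MDP $(Q^n,\Sigma,\Delta)$ is a *$k$-wise independent product* of $\mathcal M$ if
$$\Pr_{\vec p\sim\Delta(\vec q,a)}\big[\vec p(i)=r_i\text{ for all }i\in I\big]=\prod_{i\in I}\delta(\vec q(i),a)(r_i)$$
for all $\vec q$ and $a$, all sets $I$ of at most $k$ components, and all states $r_i$. For $k\ge n$ there is just one such product, the independent product $\mathcal M^{(n)}$.

A product *can be synchronized* if some strategy reaches $\mathbf{End}$ from $\mathbf{Start}$ with probability one. We let strategies use memory, which makes no difference in a finite MDP [8]. The problem PopulationControl of [5] asks whether $\mathcal M^{(n)}$ can be synchronized for all $n$.

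Call $\mathcal M$ *$k$-controllable* if, for every $n\ge1$, every $k$-wise independent product with $n$ components can be synchronized. We define *$(n-1)$-controllable* in the same way, with $\max(1,n-1)$ in place of $k$. The following implications are immediate:
$$\text{controllable against an opponent}\Rightarrow 1\text{-controllable}\Rightarrow 2\text{-controllable}\Rightarrow\dots\Rightarrow\text{positive for PopulationControl}.$$

**Proposition 1.** *Given $\mathcal M$, $n$ and $k$, one can decide whether all $k$-wise independent products with $n$ components can be synchronized. Hence $k$-controllability and $(n-1)$-controllability are in $\Pi^0_1$.*

*Proof.* Whether a product can be synchronized is decidable from the supports of the distributions $\Delta(\vec q,a)$. There are finitely many candidate supports. Whether a candidate is realized by a $k$-wise independent distribution is a system of linear equations and strict inequalities. ∎

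**Pebble Programs.** A *pebble program* $\mathcal P$ has four *piles* $C_0,\dots,C_3$ and finitely many *labels*, including two distinct labels $\ell_0$ and $\mathtt{acc}$. Each label $\ell\neq\mathtt{acc}$ carries an instruction

> if pile $X_\ell$ is empty, go to $z_\ell$; otherwise move one pebble from $X_\ell$ to pile $Y_\ell$ and go to $s_\ell$.

The *run on* $m\ge 0$ begins at $\ell_0$ with $m$ pebbles, all on $C_0$. A *snapshot* of the run consists of the current label and pile sizes. The program *accepts* $m$ if the run reaches $\mathtt{acc}$.

Non-halting of deterministic two-counter machines, started with empty counters, is $\Pi^0_1$-complete [7]. We use this fact in the following form.

**Proposition 2.** *From a two-counter machine one can compute a pebble program $\mathcal P$ that accepts every $m$ if the machine does not halt, and only finitely many $m$ if it halts. Moreover, every non-accepting run of $\mathcal P$ moves pebbles infinitely often.*

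*Proof.* Store the counters in $C_1$ and $C_2$, taking pebbles from $C_0$ and returning them there. Before each step of the machine, move one pebble from $C_0$ to $C_3$. Replace the halting instruction by a loop that moves a pebble from $C_0$ to $C_0$. Accept whenever a pebble is needed from $C_0$ and there is none. An infinite computation exhausts every supply, whereas a halting one needs boundedly many pebbles. ∎

**Earlier Work.** We know of no previous study of population control under limited independence, but several of our tools are borrowed. The vocabulary for gadgets comes from [5], as does the plan of isolating components one at a time and making the controller win a game for each. A bottleneck in which two components might diverge appears in [5] and [2, Example 3]. Thinning a group by repeated splitting resembles [1, Example 2.2]. Restarting a counter machine on a supply that can only shrink is Mayr's technique for lossy counter machines [6]. Section 4 builds on the capacity game of [1] and the agree-or-interrupt game of [2, Section 4].

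We also use the classical fact that $k+1$ fair bits, conditioned on their parity, are $k$-wise independent.

## 2 The Reduction

Fix $k\ge2$ and a program $\mathcal P$ from Proposition 2. We represent pebbles by components. It is easy to force the controller to move *at most* one pebble, and to pass a zero test only on an empty pile. The difficulty is to make her move *at least* one pebble, because an action that is safe with a component present is also safe without it.

We therefore submit every move to a jury of $k+1$ components. Each juror tosses a fair coin, and the parity of the coins approves or vetoes the move. A $k$-wise independent product can choose this parity freely, so it can veto exactly the fake moves. A veto restarts the program. It also discards the pebble being moved, so an honest controller suffers only finitely many vetoes in a simulation.

The controller could also try to fake a juror. To prevent this, we require $k+1$ nested loops, one for each seat of the jury. She then has to complete at least one simulation with all seats occupied.

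We now construct an MDP $\mathcal M_k$. An action *takes* a state to its listed successors with uniform probability. A state *ignores* an action that takes it only to itself, and this is the default. The final state $\mathtt{Heaven}$ and the state $\mathtt{Hell}$ ignore all actions and are exempt from the rules below. An action is *angelic* for a state if it takes it to $\mathtt{Heaven}$, and *daemonic* if it takes it to $\mathtt{Hell}$. It is *safe* in a configuration if it is daemonic for no marked state.

**Program.** The labels and piles of $\mathcal P$ are states, and there are two further states $\mathtt{Hand}$ and $\mathtt{Out}$. Each label $\ell\ne\mathtt{acc}$ has the following actions.

- $\mathtt{take}_\ell$ takes $X_\ell$ to $\mathtt{Hand}$.
- $\mathtt{sift}_\ell$ takes $\mathtt{Hand}$ to $\mathtt{Hand}$ and $X_\ell$.
- $\mathtt{zero}_\ell$ takes $\ell$ to $z_\ell$, and is daemonic for $X_\ell$ and $\mathtt{Hand}$.

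Here and below, an action indexed by a label $\ell$ is daemonic for all other labels.

**Jury.** For every $0\le i\le k$ there are states $\mathtt{Wait}_i$, $\mathtt{Seat}_i$, $\mathtt{Done}_i$ and three actions.

- $\mathtt{call}_i$ takes $\mathtt{Wait}_i$ to $\mathtt{Seat}_i$. It resets the lower seats by taking $\mathtt{Seat}_j$ and $\mathtt{Done}_j$ to $\mathtt{Wait}_j$ for all $j<i$. It resets the program by taking every label to $\ell_0$, and every pile, $\mathtt{Hand}$ and $\mathtt{Out}$ to $C_0$.
- $\mathtt{thin}_i$ takes $\mathtt{Seat}_i$ to $\mathtt{Seat}_i$ and $\mathtt{Wait}_i$.
- $\mathtt{release}_i$ takes $\mathtt{Seat}_i$ to $\mathtt{Done}_i$. For $i=0$ it is daemonic for all labels except $\mathtt{acc}$. For $i>0$ it is daemonic for $\mathtt{Wait}_{i-1}$ and $\mathtt{Seat}_{i-1}$.

**Voting.** Each state $q\in\{\mathtt{Hand},\mathtt{Seat}_0,\dots,\mathtt{Seat}_k\}$ has two *tossed* copies $q^0$ and $q^1$, and the action $\mathtt{toss}$ takes $q$ to both.

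For every $\ell\neq\mathtt{acc}$, $h\in\{0,1\}$ and $b\in\{0,1\}^{k+1}$ there is an action $\mathtt{read}_\ell(h,b)$. It is daemonic for $\mathtt{Hand}$, for $\mathtt{Hand}^{1-h}$, and for all $\mathtt{Seat}_i$ and $\mathtt{Seat}_i^{1-b_i}$. It takes each $\mathtt{Seat}_i^{b_i}$ back to $\mathtt{Seat}_i$. Its remaining effect depends on the parity of $b_0+\dots+b_k$.

- If the sum is odd (an *approval*), it takes $\mathtt{Hand}^h$ to $Y_\ell$ and $\ell$ to $s_\ell$.
- If the sum is even (a *veto*), it takes $\mathtt{Hand}^h$ to $\mathtt{Out}$, $\ell$ to $\ell_0$, and every pile to $C_0$.

All actions except the $\mathtt{read}$ actions are daemonic for tossed states.

**Start/End.** The action $\mathtt{start}$ takes the initial state $\mathtt{Start}$ to $\ell_0,C_0,\mathtt{Wait}_0,\dots,\mathtt{Wait}_k$, and is daemonic elsewhere. All other actions are daemonic for $\mathtt{Start}$. The action $\mathtt{end}$ is daemonic for $\mathtt{Start}$, $\mathtt{Wait}_k$, $\mathtt{Seat}_k$ and the tossed states, and angelic for the rest.

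We first check that pairwise independence suffices to pick a single component. Suppose that $X_\ell$ is marked and $\mathtt{Hand}$ is not. To *isolate* a component in $\mathtt{Hand}$, play $\mathtt{take}_\ell$ and then play $\mathtt{sift}_\ell$ while at least two components mark $\mathtt{Hand}$. If none is left, try again. A component of $\mathtt{Wait}_i$ is isolated in $\mathtt{Seat}_i$ in the same way, using $\mathtt{call}_i$ and $\mathtt{thin}_i$.

**Lemma 3.** *In a $2$-wise independent product, isolation terminates almost surely.*

*Proof.* While at least two components remain, fix two of them. The next step separates them with probability $1/2$, and then a nonempty proper subset remains. So each attempt ends almost surely, and it ends with exactly one component with probability at least $2^{-n}$. ∎

**Lemma 4.** *$\mathcal M_k$ is $(k+1)$-controllable. If $\mathcal P$ accepts every $m$, then $\mathcal M_k$ is $2$-controllable.*

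*Proof.* One strategy proves both claims. It plays $\mathtt{start}$, executes the procedure $\mathrm{Serve}(k)$, and plays $\mathtt{end}$.

The procedure $\mathrm{Serve}(i)$ repeats the following steps while $\mathtt{Wait}_i$ is marked.

1. Isolate a component in $\mathtt{Seat}_i$.
2. Execute $\mathrm{Serve}(i-1)$ if $i>0$, and $\mathrm{Simulate}$ if $i=0$.
3. Play $\mathtt{release}_i$.

The procedure $\mathrm{Simulate}$ keeps the current label $\ell$ in memory, starting from $\ell_0$. All components on labels, if there are any, mark $\ell$. Until $\ell=\mathtt{acc}$, it proceeds as follows.

- If $X_\ell$ is unmarked, play $\mathtt{zero}_\ell$.
- Otherwise isolate a component in $\mathtt{Hand}$, play $\mathtt{toss}$, and play the action $\mathtt{read}_\ell(h,b)$ that matches the outcome.

Whenever $\mathtt{toss}$ is played, $\mathtt{Hand}$ and each $\mathtt{Seat}_i$ hold exactly one component. A matching $\mathtt{read}$ action therefore exists and is safe. After $\mathrm{Simulate}$ the label is $\mathtt{acc}$, and after $\mathrm{Serve}(i)$ both $\mathtt{Wait}_i$ and $\mathtt{Seat}_i$ are unmarked. Hence the $\mathtt{release}$ actions and the final $\mathtt{end}$ are safe. The other actions are safe by inspection.

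Each iteration of $\mathrm{Serve}(i)$ removes one component from $\mathtt{Wait}_i$. By Lemma 3, it remains to show that $\mathrm{Simulate}$ terminates almost surely.

The procedure begins with the program reset by $\mathtt{call}_0$. Every veto puts a component in $\mathtt{Out}$, where it stays for the rest of the procedure, so there are at most $n$ vetoes. After the last veto, or from the beginning if there is none, the procedure follows the run of $\mathcal P$ on some $m\ge0$.

If $\mathcal P$ accepts every $m$, this run reaches $\mathtt{acc}$, which proves the second claim. In general, a non-accepting run needs infinitely many tosses. In a $(k+1)$-wise independent product each toss yields a veto with probability $1/2$, given the past. Infinitely many tosses with finitely many vetoes thus have probability zero, which proves the first claim. ∎

**Lemma 5.** *If $\mathcal P$ does not accept $m$, then some $k$-wise independent product of $\mathcal M_k$ with $m+k+2$ components cannot be synchronized.*

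*Proof.* Call the components $0,\dots,k$ *jurors*. We change the independent product in one situation only: the action is $\mathtt{toss}$, and juror $i$ marks $\mathtt{Seat}_i$ for every $i$. There, the jurors' bits are drawn uniformly among those with odd sum if $\mathtt{Hand}$ is marked, and among those with even sum otherwise. All other components move independently. This product is $k$-wise independent.

Suppose that a strategy synchronizes it. The first action must be $\mathtt{start}$. With positive probability, this sends each juror $i$ to $\mathtt{Wait}_i$, one component to $\ell_0$, and $m$ components to $C_0$. Fix a finite path of positive probability under the strategy that begins in this way and stops at its first visit to $\mathbf{End}$. Then

$(*)$ every action on the path is safe, and $\mathtt{toss}$ is never played with two or more components in $\mathtt{Hand}$.

Indeed, such a toss could mark both $\mathtt{Hand}^0$ and $\mathtt{Hand}^1$, and then no action would be safe. The path ends with its only occurrence of $\mathtt{end}$.

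*There is a period with a full jury.* Say that juror $i$ *sits* if it marks $\mathtt{Seat}_i$ or one of its tossed copies. Suppose that it marks $\mathtt{Wait}_i$ at time $u$ and $\mathtt{Done}_i$ at time $v>u$. Consider its first arrival in $\mathtt{Done}_i$ after $u$, and its last departure from $\mathtt{Wait}_i$ before that arrival. They delimit an interval $[u_i,v_i]\subseteq[u,v]$ such that

- $\mathtt{call}_i$ is played at time $u_i-1$,
- juror $i$ sits throughout $[u_i,v_i]$, and
- $\mathtt{release}_i$ is played at time $v_i$.

Both actions are safe. If $i>0$, it follows that juror $i-1$ marks $\mathtt{Wait}_{i-1}$ at time $u_i$ and $\mathtt{Done}_{i-1}$ at time $v_i$. The argument then applies again inside $[u_i,v_i]$.

Juror $k$ begins in $\mathtt{Wait}_k$, and it marks $\mathtt{Done}_k$ when $\mathtt{end}$ is played. We thus obtain nested intervals $[u_0,v_0]\subseteq\dots\subseteq[u_k,v_k]$. All jurors sit throughout $[u_0,v_0]$. At time $u_0$ the program has just been reset. At time $v_0$ the marked label is $\mathtt{acc}$, because $\mathtt{release}_0$ is safe.

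*In this period the simulation is faithful.* When the marked label is $\ell$, count the components in $\mathtt{Hand}$, $\mathtt{Hand}^0$ and $\mathtt{Hand}^1$ as part of the pile $X_\ell$. We claim that, throughout $[u_0,v_0]$, the label and pile sizes form a snapshot of the run on $m$. This is true at time $u_0$, and every safe action preserves it:

- The actions $\mathtt{take}$, $\mathtt{sift}$, $\mathtt{toss}$, $\mathtt{thin}$ and $\mathtt{release}$ leave the snapshot unchanged.
- A $\mathtt{call}$ action restores the initial snapshot.
- The action $\mathtt{zero}_\ell$ is safe only if $X_\ell$, counted as above, is empty. It then performs a correct step.
- A $\mathtt{read}$ action is safe only if all jurors are in tossed states and its bits match theirs. It therefore directly follows a $\mathtt{toss}$ in the modified situation. By $(*)$, $\mathtt{Hand}$ held at most one component at that toss. If it held one, the move is approved and is a correct step. If it held none, the move is vetoed, which restores the initial snapshot and discards nothing.

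So the run on $m$ reaches $\mathtt{acc}$, a contradiction. ∎

By Proposition 2 and Lemmas 4 and 5, $\mathcal M_k$ is $k$-controllable exactly if the two-counter machine does not halt. Together with Proposition 1 this gives the main result.

**Theorem 6.** *For every fixed $k\ge2$, $k$-controllability is $\Pi^0_1$-complete. It is undecidable even among $(k+1)$-controllable MDPs.*

In particular, for $k\geq 2$, no computable function of the MDP bounds the least population size at which control fails. For $k=2$, the product in Lemma 5 differs from the independent one only in the parity of three coins. The strategy in Lemma 4 does not depend on the product, so undecidability also holds if the controller must choose her strategy before the product is chosen.

## 3 The Reduction for $(n-1)$-wise Independence

If any $n-1$ components are independent, a jury of fixed size is useless for large $n$. Instead we let the whole population vote, and require unanimity among the components outside $\mathtt{Hand}$. If $\mathtt{Hand}$ holds a component, there are $n-1$ independent voters and unanimity has positive probability. If it is empty, there are $n$ voters and a parity constraint can rule unanimity out.

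The MDP $\mathcal M_*$ consists of $\mathtt{Start}$, $\mathtt{Heaven}$, $\mathtt{Hell}$, the Program gadget without $\mathtt{Out}$, and the following parts.

**Voting.** Every label, every pile and $\mathtt{Hand}$ has two tossed copies, and $\mathtt{toss}$ takes each such state $q$ to $q^0$ and $q^1$. For $h\in\{0,1\}$ and $\ell\ne\mathtt{acc}$ we add these actions.

- $\mathtt{undo}(h)$ is daemonic for $\mathtt{Hand}^{1-h}$ and takes every other tossed state $q^b$ to $q$.
- $\mathtt{move}_\ell(h)$ takes $\ell^1$ to $s_\ell$, $\mathtt{Hand}^h$ to $Y_\ell$, and $C^1$ to $C$ for every pile $C$. It is daemonic elsewhere.

The actions $\mathtt{take}$, $\mathtt{sift}$, $\mathtt{zero}$ and $\mathtt{toss}$ are daemonic for tossed states.

**Start/End.** The action $\mathtt{start}$ takes $\mathtt{Start}$ to $\ell_0$ and $C_0$, and is daemonic elsewhere. All other actions are daemonic for $\mathtt{Start}$. The action $\mathtt{end}$ is angelic for $\mathtt{acc}$, for the piles, and for every $q^1$ where $q$ is a label or a pile. It is daemonic elsewhere.

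**Lemma 7.** *$\mathcal M_*$ is a positive instance of PopulationControl. It is $(n-1)$-controllable if and only if $\mathcal P$ accepts every $m$.*

*Proof.* In the independent product, play $\mathtt{start}$, alternate $\mathtt{toss}$ and $\mathtt{undo}(0)$ until all components toss $1$, and play $\mathtt{end}$.

Next suppose that $\mathcal P$ accepts every $m$, and consider a $\max(1,n-1)$-wise independent product. Play $\mathtt{start}$. If $\ell_0$ is unmarked, play $\mathtt{end}$. Otherwise follow the run of $\mathcal P$, playing $\mathtt{zero}_\ell$ whenever $X_\ell$ is unmarked.

To move a pebble, first isolate a component in $\mathtt{Hand}$. This needs randomness only if there are at least two pebbles. In that case $n\ge3$, so Lemma 3 applies. Then play $\mathtt{toss}$, and let $h$ be the bit of the isolated component. If the other $n-1$ components all toss $1$, play $\mathtt{move}_\ell(h)$. Otherwise play $\mathtt{undo}(h)$ and toss again. Each attempt succeeds with probability $2^{-(n-1)}$. The simulation therefore reaches $\mathtt{acc}$ almost surely, and $\mathtt{end}$ synchronizes.

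Conversely, suppose that $\mathcal P$ does not accept every number. By Proposition 2 it fails to accept some $m\ge1$. Let $n=m+1$. When $\mathtt{toss}$ is played and all components mark labels or piles, draw the $n$ bits uniformly among those with an odd number of zeros. Use independent moves in all other situations. This product is $(n-1)$-wise independent.

Suppose that a strategy synchronizes it. As in Lemma 5, take a path to $\mathbf{End}$ on which $\mathtt{start}$ sends one component to $\ell_0$ and $m$ to $C_0$. This path satisfies $(*)$.

After a toss with $\mathtt{Hand}$ unmarked, some state $q^0$ is marked, where $q$ is a label or a pile. Then only $\mathtt{undo}$ actions are safe. Hence every $\mathtt{move}$ action follows a toss with exactly one component in $\mathtt{Hand}$, and performs a correct step. Counting pebbles as in Lemma 5, the $\mathtt{zero}$ actions also perform correct steps, and the other actions before $\mathtt{end}$ leave the snapshot unchanged.

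So $\mathtt{acc}$ is never marked, and $\mathtt{end}$ is unsafe whenever the components are untossed. It is also unsafe after a toss, because either a copy of $\mathtt{Hand}$ or some state $q^0$ is marked. This is a contradiction. ∎

Combining Lemma 7 with Propositions 1 and 2 gives the following.

**Theorem 8.** *$(n-1)$-controllability is $\Pi^0_1$-complete. It is undecidable even among positive instances of PopulationControl.*

We leave open other levels of independence that grow with $n$, such as $\sqrt n$.

## 4 The Case $k=1$

Under arbitrary correlations a group of components can move as one, so Lemma 3 fails. We show that Theorem 6 fails as well, by reducing $1$-controllability to a parity game of exponential size. Fix an MDP $\mathcal M=(Q,\Sigma,\delta)$.

**Capacity.** The following notions are from [1]. A *graph* is a nonempty subset of $Q\times Q$. The graph of a step from $\vec q$ to $\vec p$ is $\{(\vec q(i),\vec p(i)) : i<n\}$. A *trace* is an infinite sequence of graphs $G_t$ with domains $S_t$, such that $G_t$ has image $S_{t+1}$.

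An *accumulator* is a sequence of sets $T_t\subseteq S_t$ with $G_t(T_t)\subseteq T_{t+1}$. It has an *entry* at time $t$ if some $(x,y)\in G_t$ has $x\notin T_t$ and $y\in T_{t+1}$. The trace has *infinite capacity* if some accumulator has entries at infinitely many times. A trace produced by $n$ components does not have infinite capacity, because components never leave an accumulator and each entry adds one.

The next lemma is essentially the tracking-list construction of [1, Section 4]. We prove the form that we need. Priorities are placed on transitions, and a run accepts if the least priority seen infinitely often is even.

**Lemma 9.** *One can build, in exponential time, a deterministic parity automaton with $O(|Q|)$ priorities that accepts a trace exactly if it has infinite capacity.*

*Proof.* For $i\le t$, let $R_{i,t}\subseteq S_i\times S_t$ be the composition of $G_i,\dots,G_{t-1}$, which is the identity if $i=t$. Its *cones* are the nonempty sets $R_{i,t}(x)$ for $x\in S_i$.

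The automaton stores a list of such relations, initially empty. On reading $G_t$, it composes each relation with $G_t$ and appends the identity on $S_{t+1}$. It then deletes every relation whose cones are all unions of blocks of the partition of $S_{t+1}$ generated by the cones of the earlier relations. Each survivor strictly refines that partition, so fewer than $|Q|$ survive. The priority of the transition is the least of the following numbers:

- $2j-1$, if the $j$th relation is deleted;
- $2j$, if $G_t$ has an edge from outside a cone of the $j$th stored relation into the image of that cone;
- $2|Q|+1$.

At priority $2|Q|+1$ the list grows, so the least priority seen infinitely often is smaller than this.

Suppose it is $2j$. Then the first $j$ relations are eventually never deleted, and some cone of the $j$th gives an accumulator with infinitely many entries.

Suppose it is $2j-1$. From some time on, the first $j-1$ relations are never deleted and their cones have no entries. From then on, colour each state of $S_t$ by the set of these cones that contain it. Edges preserve colours. The $j$th relation is deleted infinitely often. So for arbitrarily large $i$ there is a $t$ such that every cone of $R_{i,t}$ is a union of colour classes, and hence a single colour class.

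It follows that an accumulator that meets a colour eventually contains all states of that colour. It continues to do so, since every state has a predecessor of its own colour. Thus every accumulator is eventually the union of a fixed set of colour classes, and has no further entries. ∎

**Feasible Families.** Let $S\subseteq Q$ be nonempty and $a\in\Sigma$. A family $\mathcal F$ of graphs with domain $S$ is *feasible* for $(S,a)$ if
$$\delta(x,a)(y)=\sum_{G\in\mathcal F}\lambda_G P_G(x,y)\qquad(x\in S,\ y\in Q)$$
for some positive weights $\lambda_G$ with sum $1$ and some stochastic $S\times Q$ matrices $P_G$ with support exactly $G$. This is a linear system in the unknowns $\lambda_G$ and $\lambda_GP_G(x,y)$. It can be checked in polynomial time, and it has a rational solution if it has any.

Call $\mathcal F$ *small* if $|\mathcal F|\le|Q|^2+1$. By Carathéodory's theorem, every feasible family has a small feasible subfamily. Fix rational solutions for all small feasible families, and let $D\ge|Q|$ be a common denominator of their matrices. A step is *balanced* if each edge $(x,y)$ of its graph carries at least a fraction $1/(2D)$ of the components on $x$.

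**Lemma 10.** *Let $S$ be the set of states marked in $\vec q$, and let $a\in\Sigma$.*

1. *In any $1$-wise independent product, the graphs that have positive probability under $\Delta(\vec q,a)$ form a feasible family for $(S,a)$.*
2. *For every small feasible family $\mathcal F$ for $(S,a)$, there is a distribution $\mu_{\mathcal F}$ on $Q^n$ with marginals $\delta(\vec q(i),a)$ and the following property. If every state of $S$ holds at least $D$ components, then every outcome is a balanced step with graph in $\mathcal F$.*

*Proof.* For (1), consider the random matrix whose entry $(x,y)$ is the fraction of the components on $x$ that move to $y$. This entry has expectation $\delta(x,a)(y)$. Let $\lambda_G$ be the probability of graph $G$, and let $P_G$ be the conditional expectation of the matrix given $G$.

For (2), draw $G$ with probability $\lambda_G$. For each $x\in S$, divide the components on $x$ into $D$ groups whose sizes differ by at most one. Match the groups uniformly at random with a list of $D$ destinations in which $y$ occurs $D\cdot P_G(x,y)$ times. Every component then has the correct marginal. If $x$ holds $r\ge D$ components, each group has at least $\lfloor r/D\rfloor\ge r/(2D)$ of them. ∎

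**Game.** The game $\mathcal H$ is played on nonempty sets $S\subseteq Q$, starting from the singleton of the initial state. A round has four steps.

1. The controller picks an action $a$.
2. The opponent picks a small feasible family $\mathcal F$ for $(S,a)$. (The graph of all $a$-transitions from $S$ forms one by itself.)
3. The controller proposes a graph in $\mathcal F$.
4. The opponent accepts it, or *overrules* it with any graph of $a$-transitions with domain $S$.

Play continues from the image of the resulting graph. The controller wins if the singleton of the final state is reached, or the trace has infinite capacity, or she is overruled infinitely often.

Take the product with the automaton of Lemma 9, make the target a winning sink, and give overruling priority $0$. The result is a parity game of exponential size with $O(|Q|)$ priorities. Parity games are positionally determined, and one of size $N$ with $d$ priorities can be solved in time $N^{O(d)}$ [9]. So $\mathcal H$ can be solved in exponential time.

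**Lemma 11.** *$\mathcal M$ is $1$-controllable if and only if the controller wins $\mathcal H$.*

*Proof.* Let $\sigma$ be a positional winning strategy for the controller in the parity game, and fix a $1$-wise independent product. The controller plays the actions chosen by $\sigma$ and updates her position with the graph of each actual step. These updates are consistent with $\sigma$, since the opponent may always overrule. This defines a finite Markov chain on pairs of a configuration and a position.

Take any finite path of this chain from its initial state. We extend it one step at a time. By Lemma 10(1), there is a small feasible family of graphs that all have positive probability. Let $\sigma$ propose one of them, and choose an outcome with that graph. If this continued forever without visiting $\mathbf{End}$, it would give a play consistent with $\sigma$ that has finitely many overrulings and whose trace is produced by $n$ components. The controller would lose that play, which is impossible. So $\mathbf{End}$ is reachable from every reachable state of the chain, and is reached almost surely.

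Conversely, let $\tau$ be a positional winning strategy for the opponent, and let $N$ be the number of positions. A play consistent with $\tau$ has at most $N$ overrulings. Otherwise a cycle containing an overruling could be repeated forever. Similarly, each of its accumulators has at most $B=N2^{|Q|}$ entry times. Otherwise two entry times would share both the position and the set $T_t$, and repeating the part between them would give infinite capacity. Let $n=(2D)^{B+1}$.

Consider a path of $t$ balanced steps from $\mathbf{Start}$ whose graphs follow a play consistent with $\tau$. We claim that every state $y$ marked at time $t$ holds at least $2D$ components. The argument is that of [1, Lemma 3.5]. For $s\le t$, let $U_s\subseteq S_s$ consist of the states from which the graphs lead to $y$ at time $t$. The sets $S_s\setminus U_s$ extend to an accumulator. If $s$ is not one of its entry times, all components in $U_s$ move into $U_{s+1}$. If it is, at least a fraction $1/(2D)$ of them do, since every state of $U_s$ has an edge into $U_{s+1}$. All components start in $U_0$, so $y$ holds at least $n/(2D)^B=2D$ of them.

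Now let the opponent choose the joint distribution at each step, while maintaining a play consistent with $\tau$. Given the controller's action, let $\mathcal F$ be the family chosen by $\tau$.

- If $\tau$ accepts every proposal from $\mathcal F$, he uses $\mu_{\mathcal F}$ and treats the resulting graph as the proposal. By the claim and Lemma 10(2), the step is balanced.
- If $\tau$ overrules some proposal with a graph $G'$, he uses independent moves. By the claim, an even split along the edges of $G'$ is a balanced step with graph $G'$. It occurs with probability at least $\varepsilon^n$, where $\varepsilon$ is the least positive probability in $\mathcal M$. If it occurs, he records this proposal and overruling. If not, he gives up and uses independent moves forever.

The second case arises at most $N$ times. So, whatever the controller does, $\mathbf{End}$ is avoided with probability at least $\varepsilon^{nN}$.

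For each configuration and action, the opponent chooses among finitely many distributions, all with the correct marginals. This is a finite turn-based stochastic reachability game, in which he has an optimal memoryless deterministic strategy [3]. Such a strategy defines a $1$-wise independent product that cannot be synchronized. ∎

**Lemma 12.** *$1$-controllability is EXPTIME-hard.*

*Proof.* We reduce from adversarial population control, which is EXPTIME-complete [1, Theorem 2.5]. Its input is a complete nondeterministic automaton $\mathcal A$ with initial state $q_0$ and target $f$. The controller picks letters, and an opponent picks a transition for each copy. The question is whether, for every $m$, she can force $m$ copies to be in $f$ simultaneously. We may assume that $\mathcal A$ has $r\ge2$ states.

Give the transitions of $\mathcal A$ uniform probabilities, and add states $\mathtt{Wait}$, $\mathtt{Seat}$ and $\mathtt{Done}$. Add $\mathtt{Start}$, $\mathtt{Heaven}$ and $\mathtt{Hell}$ with the conventions of Section 2. The actions are as follows.

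- $\mathtt{start}$ takes $\mathtt{Start}$ to $q_0$ and $\mathtt{Wait}$, and is daemonic elsewhere.
- Each letter of $\mathcal A$ also keeps $\mathtt{Seat}$ in place with probability $1/r$, and otherwise takes it to $\mathtt{Wait}$.
- $\mathtt{call}$ takes $\mathtt{Wait}$ to $\mathtt{Seat}$, and every state of $\mathcal A$ to $q_0$.
- $\mathtt{release}$ takes $\mathtt{Seat}$ to $\mathtt{Done}$, and is daemonic for all states of $\mathcal A$ except $f$.
- $\mathtt{end}$ is daemonic for $\mathtt{Start}$, $\mathtt{Wait}$ and $\mathtt{Seat}$, and angelic for the rest.

Suppose that the controller wins on $\mathcal A$ for every $m$. After $\mathtt{start}$, she repeats the following while $\mathtt{Wait}$ is marked: play $\mathtt{call}$, force the components in $\mathcal A$ to $f$ within $r^n$ steps, and play $\mathtt{release}$. In each repetition, a given waiting component reaches $\mathtt{Done}$ with probability at least $r^{-r^n}$, in any $1$-wise independent product. Almost surely the loop ends, and $\mathtt{end}$ synchronizes.

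Suppose instead that she loses with $m$ copies, and let $L$ be the set of her losing configurations in that game. Then $L$ contains $(q_0,\dots,q_0)$ but not $(f,\dots,f)$. For every $\vec q\in L$ and every letter, some successor $\vec p$ lies in $L$.

Use $m+1$ components. When component $0$ marks $\mathtt{Seat}$, the others form $\vec q\in L$, and a letter is played, correlate the moves as follows. With probability $1/r$, component $0$ stays and the others move to $\vec p$. Otherwise component $0$ moves to $\mathtt{Wait}$, and each other component moves according to its remaining probability mass, normalized. The marginals are correct because every transition of $\mathcal A$ has probability at least $1/r$. Use independent moves in all other situations.

With positive probability, $\mathtt{start}$ sends component $0$ to $\mathtt{Wait}$ and the others to $q_0$. From then on, as long as only safe actions are played, the others form a configuration in $L$ whenever component $0$ marks $\mathtt{Seat}$. Hence component $0$ can never be released safely, and $\mathtt{end}$ is never safe. ∎

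Lemmas 11 and 12 show that the restriction $k\ge 2$ in Theorem 6 is necessary.

**Theorem 13.** *$1$-controllability is EXPTIME-complete.*
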